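\documentclass[11pt,reqno]{amsart}
\usepackage[colorlinks=true]{hyperref}
\usepackage{amsmath,amssymb,proof}

\newcommand{\nm}{\mathrel{|\!\sim}}
\newcommand{\nnm}{\mathrel{|\!\not\sim}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\f}{\varphi}
\newcommand{\p}{\psi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title[Reasoning by cases from repeated experiments]{Reasoning by cases from repeated experiments: a classification of degrees of rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A data-driven consequence relation, in the sense of Baldi, Corsi and Hosni, accepts whatever holds under the hypotheses least rejected by the data. We determine which finite degrees of rejection allow reasoning by cases. There are finitely many hypotheses, which may themselves occur as fallible premisses, and the data are Boolean reports on repeated runs of an experiment with finitely many outcomes. Besides familiar non-monotonic rules, we require pooling of evidence, an Archimedean property, indifference to the grouping and order of runs, and that a hypothesis which follows in each of two exclusive cases follows from their disjunction. No probability is assumed. We prove that only four kinds of inference remain. After discarding the sequences of outcomes which are abnormal in a fixed ordering, one must maximise a likelihood, minimise a likelihood, compare statistical scores, or count weighted lies as in an Ulam--R\'enyi game. Unrestricted disjunction in the premisses holds exactly for the last kind.
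\end{abstract}
\maketitle

\section{Introduction and motivation}

This paper starts from a question of Baldi, Corsi and Hosni \cite{BCH}: what should be required of a consequence relation which rejects hypotheses in the light of data, if we do not want to commit in advance to a view of probability? Their method is to take a way of measuring rejection from scientific practice and to find the rules it validates. This leaves open whether their examples are a few among countless others, and whether probability has any logical claim to be there.

We go in the opposite direction. We fix a list of qualitative rules and find all the relations which satisfy it. The outcome is a dichotomy. Either there are probability distributions behind the relation, additive over disjunctions and multiplicative over repetitions, or the relation counts lies. The rule of disjunction in the premisses decides between the two.

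The next two subsections give the background. Earlier work, of which the closest is \cite{GS,Bolker,MPST}, is discussed in Section \ref{sec:related}.

\subsection{Degrees of rejection}
In \cite{BCH} each datum $\delta$ rejects each hypothesis $H$ to a degree $r_\delta(H)$. Degrees are added over a multiset of data, and the consequences of the multiset are the formulas true under all the least rejected hypotheses. Three instances are studied there. The first has $r^l_\delta(H)=P(\neg\delta\mid H)$, the second is based on p-values, and the third, $r^u$, counts the lies that Nature must have told in an Ulam--R\'enyi game if $H$ is true. A completeness result is given for the third, when all degrees are finite.

The use of addition can be justified by a theorem of Gilboa and Schmeidler \cite{GS}, as we shall see. That theorem, however, treats data as unstructured. It says nothing about how the degree attached to $\gamma\lor\delta$ is related to those attached to $\gamma$ and $\delta$, and this is where the three instances differ.

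\subsection{Reasoning by cases}
Suppose that we would conclude $H$ on learning $\gamma$, and also on learning $\delta$, where $\gamma$ and $\delta$ exclude each other. Then we should conclude $H$ on learning that one of them occurred. We call this rule (CASE). It is much weaker than the rule (OR) of preferential logic \cite{KLM}, and weaker than its exclusive version (XOR) \cite{HM}, since the conclusion must be a single hypothesis. Nevertheless it can fail.

\begin{example}\label{ex:fail}
Let $\gamma,\delta,\eta$ be pairwise incompatible, with probabilities $0.2$, $0.2$, $0.3$ given $H_1$ and $0.3$, $0.3$, $0.15$ given $H_2$. Under $r^l$, each of the multisets $\{\eta,\gamma\}$ and $\{\eta,\delta\}$ rejects $H_1$ to degree $1.5$ and $H_2$ to degree $1.55$. For $\{\eta,\gamma\lor\delta\}$ the degrees are $1.3$ and $1.25$. So we conclude $H_2$, while knowing that we shall conclude $H_1$ as soon as we are told which case occurred.
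\end{example}

We show that (CASE) becomes very restrictive once the language of \cite{BCH} is extended to statements about several runs, such as ``two of the five trials were positive''.

\subsection{Plan of the paper}
Section \ref{sec:rules} presents our rules, System RC. They presuppose that hypotheses can occur as premisses, and they exclude infinite degrees of rejection. Section \ref{sec:models} describes four kinds of model. Theorem \ref{thm:main} in Section \ref{sec:main}, our main result, shows that over a finite language there are no others. We then characterise the relations satisfying (OR), characterise maximum likelihood for three or more hypotheses, and give a representation for infinite data languages. Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{System RC}\label{sec:rules}

Let $\Hy=\{H_1,\dots,H_n\}$, with $n\ge2$, be contained in a finite set $\D$ of propositional variables. An \emph{outcome} is a valuation of $\D$ making exactly one hypothesis true, and $W$ is the set of outcomes. An outcome is what one run of the experiment returns. It includes a verdict on the hypotheses, which, like an answer in an Ulam--R\'enyi game, may be wrong. We identify a formula with its set of outcomes, so equivalent premisses are interchangeable and $\models$ is inclusion.

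A \emph{report} of length $k\ge1$ is a non-empty set $A\subseteq W^k$, that is, a satisfiable Boolean statement about $k$ runs. Unions are formed only between reports of the same length. We write $\pi A$ for the result of applying a permutation $\pi$ to the runs. The letters $\Delta,\Gamma$ denote finite multisets of reports, and $k\Gamma$ consists of $k$ copies of $\Gamma$. The letters $\f,\p$ denote Boolean combinations of hypotheses, assumed satisfiable when they occur as premisses, and $H$ denotes a single hypothesis. We study relations $\Delta\nm\f$ which satisfy the rules in Table \ref{tab:rules}.

\begin{table}[ht]
\centering\small
\begin{tabular}{cc}
$\Delta\nm\top,\quad\Delta\nnm\bot$\quad(CON) & $\f\nm\f$\quad(REF)\\[1.2em]
$\infer[\text{(RWE)}]{\Delta\nm\p}{\Delta\nm\f & \f\models\p}$ &
$\infer[\text{(AND)}]{\Delta\nm\f\land\p}{\Delta\nm\f & \Delta\nm\p}$\\[1.2em]
$\infer[\text{(RMO)}]{\Delta,\f\nm\p}{\Delta\nm\p & \Delta\nnm\neg\f}$ &
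$\infer[\text{(POOL)}]{\Delta,\Gamma\nm\p}{\Delta\nm\p & \Delta\nnm\neg H & \Gamma\nnm\neg H}$\\[1.2em]
$\infer[\text{(ARCH)}]{\Delta,k\Gamma\nm\f\text{ for some }k\ge1}{\Gamma\nm\f}$ &
$\infer=[\text{(RUN)}]{\Delta,A\times B\nm\f}{\Delta,A,B\nm\f}$\\[1.2em]
$\infer[\text{(EXC)}]{\Delta,\pi A\nm\f}{\Delta,A\nm\f}$ &
$\infer[\text{(CASE)}]{\Delta,A\cup B\nm H}{\Delta,A\nm H & \Delta,B\nm H & A\cap B=\emptyset}$
\end{tabular}
\medskip
\caption{System RC. The rule (RUN) applies in both directions.}\label{tab:rules}
\end{table}

The rules (REF), (RWE), (AND) and (RMO) are as in \cite{BCH}. By (POOL), conclusions survive the merging of two bodies of data which leave some common hypothesis standing. By (ARCH), any conclusion can be overturned by enough replications of contrary evidence. The rule (RUN) says that the comma is conjunction over distinct runs, and (EXC) that the order of runs is irrelevant.

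\begin{definition}
A \emph{degree of rejection} assigns a real number $r_A(H)$ to each report $A$ and hypothesis $H$. Put $r_\Delta(H)=\sum_{A\in\Delta}r_A(H)$. The relation \emph{generated} by $r$ has $\Delta\nm\f$ if and only if every hypothesis minimising $r_\Delta$ entails $\f$. We call $r$ \emph{faithful} if, for every satisfiable $\f$, the hypotheses minimising $r_\f$ are exactly those which entail $\f$.
\end{definition}

Only the differences
\[\Phi_{ij}(A)=r_A(H_i)-r_A(H_j)\]
affect the relation, so negative degrees are harmless. Faithfulness follows from conditions (2) and (3) of \cite[Definition 1]{BCH}. We do not assume condition (1) there, that stronger data reject more.

\begin{definition}
A \emph{comparison} is a real function $\Phi$ on reports such that $\Phi(A\times B)=\Phi(A)+\Phi(B)$, $\Phi(\pi A)=\Phi(A)$, and, for disjoint $A$ and $B$,
\[\min\{\Phi(A),\Phi(B)\}\le\Phi(A\cup B)\le\max\{\Phi(A),\Phi(B)\}.\]
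We call the last property \emph{betweenness}.
\end{definition}

\begin{proposition}\label{prop:add}
A relation satisfies System RC if and only if it is generated by a faithful degree of rejection for which every $\Phi_{ij}$ is a comparison. The relation determines the $\Phi_{ij}$ up to a common positive factor.
\end{proposition}

The proof, an application of \cite{GS}, is in the Appendix. The real problem is to find the comparisons.

\section{Four kinds of rejection}\label{sec:models}

A \emph{normality ordering} is a total preorder $\preceq$ on each $W^k$ such that every sequence is tied with its permutations, and $w\preceq w'$ if and only if $wv\preceq w'v$, for every sequence $v$. It is \emph{flat} if all sequences of the same length are tied. We write $A^*$ for the set of $\preceq$-least, or \emph{most normal}, elements of $A$. Note that $(A\times B)^*=A^*\times B^*$. For instance, ordering sequences by the number of instrument failures amounts to presuming as few failures as the report allows.

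\begin{definition}\label{def:model}
A \emph{model} consists of a normality ordering, a strictly positive probability distribution $P$ on $W$, \emph{costs} $\kappa_1,\dots,\kappa_n\colon W\to\R$, and a parameter $\beta\in\R\cup\{\infty\}$. Extend $P$ to sequences by products and the $\kappa_i$ by sums. The degree of rejection of the model is
\begin{equation}\label{eq:model}
r_A(H_i)=\begin{cases}
-\beta^{-1}\log \mathbb E_P[e^{-\beta\kappa_i}\mid A^*] & \text{if }\beta\ne0,\infty,\\
\mathbb E_P[\kappa_i\mid A^*] & \text{if }\beta=0,\\
\min_{w\in A^*}\kappa_i(w) & \text{if }\beta=\infty.
\end{cases}
\end{equation}
\end{definition}

We describe the flat faithful models. The others perform the same computations on $A^*$.

\subsection{Likelihoods}
Let $\beta\neq0,\infty$, and normalise $Pe^{-\beta\kappa_i}$ to a distribution $P_i$. By faithfulness at $\top$, the normalising constant does not depend on $i$. Hence
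\[\Phi_{ij}(A)=\beta^{-1}\log\bigl(P_j(A)/P_i(A)\bigr).\]
For $\beta>0$ this is \emph{maximum likelihood}, with independent and identically distributed runs. For $\beta<0$ it is \emph{minimum likelihood}: we may read $P_i$ as a null distribution set up against $H_i$, and we accept the hypothesis whose null does worst. For $n=2$ the two kinds coincide, by exchanging $P_1$ and $P_2$.

Faithfulness at $\neg H_j$ shows that $P_i(H_j)$ has the same value $\mu_j$ for all $i\ne j$. It follows that faithfulness amounts to
\begin{equation}\label{eq:lies}
P_i(H_j)=\mu_j\quad(i\ne j),\qquad P_i(H_i)=\mu_i+t,
\end{equation}
where $t=1-\sum_j\mu_j$ has the sign of $\beta$. For $\beta>0$, Nature names the true hypothesis with probability $t$ and otherwise answers at random. The distribution of the remaining variables is constrained only by positivity.

\subsection{Scores}
For $\beta=0$, the degree $r_A(H_i)$ is minus the derivative at $s=0$ of $\log\sum_{w\in A}P(w)e^{-s\kappa_i(w)}$. So hypotheses are directions of departure from a single distribution, and are compared by the \emph{score} of the report. The choice $\kappa_i(w)=1-P(w\mid H_i)/P(w)$ is faithful and gives
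\[r_\delta(H_i)=1-P(\delta\mid H_i)/P(\delta).\]
Its differences are those of $r^l$ divided by $P(\delta)$. This weighting removes the anomaly of Example \ref{ex:fail}.

\subsection{Lies}
For $\beta=\infty$ the distribution $P$ plays no role. Each hypothesis is charged for the cheapest sequence compatible with the report, as with Spohn's ranking functions \cite{Spohn}. If $\kappa_i$ is $0$ on $H_i$ and $1$ elsewhere, then $r_A(H_i)$ is the least number of lies which reconciles $A$ with $H_i$. This extends $r^u$, with no bound on the number of lies. General costs give weighted lies.

\begin{proposition}\label{prop:sound}
The relation generated by a faithful model satisfies System RC.
\end{proposition}
\begin{proof}
By Proposition \ref{prop:add} it suffices to show that $\Phi_{ij}$ is a comparison, and only betweenness needs an argument. For disjoint $A,B$, the set $(A\cup B)^*$ is $A^*$, $B^*$, or their disjoint union. In the last case use, for the three lines of \eqref{eq:model} respectively, that $(a+b)/(a'+b')$ lies between $a/a'$ and $b/b'$ for positive numbers, that a weighted mean lies between its terms, and that $\min(a,b)-\min(a',b')$ lies between $a-a'$ and $b-b'$.
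\end{proof}

\section{A completeness result for System RC}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\D\supseteq\Hy$ be finite. A relation satisfies System RC if and only if it is generated by a faithful model. More precisely, if $r$ is faithful and its differences $\Phi_{ij}$ are comparisons, then they are the differences of a model.
\end{theorem}

The proof is in the Appendix, and runs as follows. A comparison depends on a report only through its generating polynomial, so it can be evaluated on quotients of polynomials with positive coefficients. A quadratic identity makes it continuous in those coefficients. If it depends on them at all, its zeros span a subalgebra of codimension one in an algebra of bounded rational functions. Such a subalgebra arises from two points or from a tangent vector, and the points are the probability distributions. If it does not depend on the coefficients, it is a function on a lattice-ordered group, and we find costs of lies there.

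The analysis of a single comparison does not use faithfulness, nor that hypotheses occur in the data language.

\begin{proposition}\label{prop:pair}
For any finite set $W$ with at least two elements, every comparison has the form $r_A(H_2)-r_A(H_1)$ with $r$ as in \eqref{eq:model}.
\end{proposition}

This too is proved in the Appendix. We now tell the four kinds apart by rules.

\subsection{Disjunction in the premisses}
Consider the rule
\[\infer[\text{(OR)}]{\Delta,A\cup B\nm\f}{\Delta,A\nm\f & \Delta,B\nm\f}\]
and its restriction (XOR) to disjoint $A,B$. In \cite{BCH}, (OR) is shown to hold for $r^u$ and (XOR) to fail for $r^l$. Within System RC this contrast is general.

\begin{theorem}\label{thm:or}
Let $\D$ be finite and let $\nm$ satisfy System RC. Then \emph{(OR)} holds if and only if $\nm$ is generated by a faithful model with $\beta=\infty$. If $n\ge3$, both conditions are equivalent to \emph{(XOR)}.
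\end{theorem}

The proof is in the Appendix. The restriction on $n$ is needed, since for $n=2$ the rule (XOR) reduces to (CASE).

\subsection{Maximum likelihood}
The next rule strengthens (CASE). It says that no case is negligible.
\[\infer[\text{(SCASE)}]{\Delta,A\cup B\nm H}{\Delta,A\nm H & \Delta,B\nnm\neg H & A\cap B=\emptyset}\]
We also use a pigeonhole rule, for distinct $H,H',H''$ and integers $s,k,l\ge1$:
\[\infer[\text{(PH)}]{sH,(k+l)(H'\lor H'')\nm\neg H}{sH,kH'\nm\neg H & sH,lH''\nm\neg H}\]
Its rationale is that $k+l$ verdicts for $H'$ or $H''$ include $k$ for the former or $l$ for the latter. Let $\text{(PH)}^{con}$ be the same rule with $\nnm$ in place of $\nm$ throughout.

\begin{theorem}\label{thm:ml}
Let $\D$ be finite and let $\nm$ be generated by a faithful model.
\begin{enumerate}
\item \emph{(SCASE)} holds if and only if the model is flat and $\beta\ne\infty$.
\item Suppose that \emph{(SCASE)} holds and $n\ge3$. Then \emph{(PH)} holds if and only if $\beta\ge0$, and $\emph{(PH)}^{con}$ holds if and only if $\beta\le0$.
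\end{enumerate}
Hence, for $n\ge3$, a relation is maximum likelihood for strictly positive distributions $P_i$ satisfying \eqref{eq:lies} with $t>0$ if and only if it satisfies System RC and \emph{(SCASE)} and violates $\emph{(PH)}^{con}$. The $P_i$ are then unique.
\end{theorem}

\begin{proof}
(1) In a flat model with $\beta\ne\infty$, betweenness is strict whenever $\Phi_{ij}(A)\neq\Phi_{ij}(B)$, which gives (SCASE). If the model is not flat, there is an outcome $w\notin W^*$, and we take $A=\{w\}\times H_1^k$ and $B=W^*\times W^k$. If it is flat and $\beta=\infty$, we take $A=H_2\times H_1^k$ and let $B$ consist of the constant sequences of length $k+1$. In both cases $A\cap B=\emptyset$, and $A\nm H_1$ for large $k$. But $r_B=r_{A\cup B}=r_{W^{k+1}}$, which ties all hypotheses. So (SCASE) fails.

(2) Let $\f\neq\top$ be satisfiable, and suppose first that $\beta\ne0$. Write $\mu(\f)=\sum_{H_j\models\f}\mu_j$. By \eqref{eq:lies}, $r_\f$ is larger on each hypothesis outside $\f$ than on those inside by the same margin
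\[a(\f)=\beta^{-1}\log\bigl(1+t/\mu(\f)\bigr).\]
If $\beta=0$, the argument for \eqref{eq:lies} applies to the signed measures $-\kappa_iP$ and gives $a(\f)=t/P(\f)$ for some $t>0$. In either case, for $\f\models\neg H$ we have $sH,k\f\nm\neg H$ if and only if $k>s\,a(H)/a(\f)$. Letting $s$ grow, we see that (PH) holds exactly when always
\[1/a(H'\lor H'')\le 1/a(H')+1/a(H''),\]
and $\text{(PH)}^{con}$ exactly when the reverse inequality always holds. For $\beta=0$ there is equality. For $t\ne0$ the function $\mu\mapsto\mu\log(1+t/\mu)$ is strictly increasing on $\mu>\max(0,-t)$. So the left side is strictly smaller for $\beta>0$ and strictly larger for $\beta<0$.

The characterisation now follows from Theorem \ref{thm:main}. Two families generating the same relation have positively proportional log-likelihood ratios, by Proposition \ref{prop:add}. Applied to evaluation at these distributions, Lemma \ref{lem:indep} in the Appendix shows that the families coincide.
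\end{proof}

\subsection{Infinite data languages}
Now let $\D$ be arbitrary, with $\Hy$ still finite, and let reports be the non-empty subsets of $W^k$ definable with finitely many variables. With infinitesimals, the four kinds merge into one. This is an analogue of the non-standard semantics for rational consequence in \cite{LM}. We write $\operatorname{st}$ for the standard part.

\begin{theorem}\label{thm:inf}
A relation satisfies System RC if and only if it is generated by a faithful, real-valued degree of rejection of the form
\[r_A(H_i)=\operatorname{st}\Bigl(c\,\log\frac{P_1(A)}{P_i(A)}\Bigr).\]
Here $c$, of either sign, lies in an ultrapower of $\R$, and the $P_i$ are finitely additive probability functions with values in that ultrapower, positive on satisfiable formulas and extended to reports by independence.
\end{theorem}

\begin{proof}
The proof of Proposition \ref{prop:add} does not use the finiteness of $\D$. The differences of the displayed degree are comparisons, which gives one direction.

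For the other, take $r$ from Proposition \ref{prop:add} and subtract $r_A(H_1)$, so that $r_A(H_i)=\Phi_{i1}(A)$. Fix a finite set $S$ of reports and $\varepsilon>0$. On a finite sublanguage which contains $\Hy$ and defines the members of $S$, Theorem \ref{thm:main} gives a model with differences $\Phi_{ij}$. Choose a cost $\ell$ which orders sequences as $\preceq$ does, up to the greatest length occurring in $S$. This is possible because a finite system of strict and weak homogeneous integer inequalities which is solvable in an ordered abelian group is solvable in $\R$. For real $b\ne0$ and $\theta>0$, let $P_i$ be the distribution proportional to $Pe^{-\theta\ell-b\kappa_i}$. For $A\in S$ of length $k$, letting $\theta\to\infty$ and then $b\to\beta$ gives
\[b^{-1}\log\bigl(P_1(A)/P_i(A)\bigr)\longrightarrow\Phi_{i1}(A)-k\Phi_{i1}(\top)=r_A(H_i).\]
Choose $b$ and $\theta$ so that the error on $S$ is below $\varepsilon$, put $c=1/b$, and extend $P_i$ by fair coins on the other variables. Finally, take an ultrafilter on the directed set of pairs $(S,\varepsilon)$ which contains all tails.
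\end{proof}

\section{Conclusion and further work}\label{sec:conclusion}

System RC mentions neither probabilities nor numerical degrees. Yet, over a finite language, each of its relations is fixed by a normality ordering and finitely many real numbers, and it is probabilistic unless it satisfies (OR). Table \ref{tab:summary} collects the distinguishing rules.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc}
 & SCASE & PH & $\text{PH}^{con}$ & XOR & OR\\ \hline
maximum likelihood & yes & yes & no & no & no\\
score & yes & yes & yes & no & no\\
minimum likelihood & yes & no & yes & no & no\\
weighted lies & no & -- & -- & yes & yes
\end{tabular}
\medskip
\caption{Flat faithful models with $n\ge3$. A dash means that no claim is made.}\label{tab:summary}
\end{table}

\subsection{Related and future work}\label{sec:related}
The rule (POOL) is a form of Young's consistency \cite{Young}, of a postulate for belief merging \cite{KP}, and of the combination axiom of Gilboa and Schmeidler \cite{GS}. The last authors present maximum likelihood as a leading instance of their additive representation. Their weights are not tied together by any Boolean structure, and need not be logarithms of an additive measure on events. Theorem \ref{thm:main} says what the weights must be when that structure is present.

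Betweenness is Bolker's averaging condition. He obtains quotients of measures from it on complete atomless Boolean algebras, using continuity and a further axiom of impartiality \cite{Bolker}. Cox's derivation of probability \cite{Cox} also needs richness assumptions, and fails on finite domains without them \cite{Halpern}. Here the richness comes from repeating one finite experiment, and continuity is proved. Mayo-Wilson and Saraf \cite{MS} study qualitative likelihood principles, taking a comparative conditional probability as given.

Mu, Pomatto, Strack and Tamuz \cite{MPST} show that monotone additive statistics of bounded real random variables are mixtures of normalised cumulant generating functions, the expressions which appear in \eqref{eq:model}. Under a betweenness axiom at most two terms remain. In their setting the probabilities are given, and monotonicity is essential. Proposition \ref{prop:pair} assumes neither. Real, tropical and derivation types also occur in Fritz's classification of multiplicatively Archimedean fully preordered semifields \cite{Fritz}, which suggested our passage to quotients of polynomials. His preorders are compatible with addition. The preorder induced by a likelihood ratio is not, as Simpson's paradox shows, so we need a different argument. Two ingredients of ours have known precedents. The description of subalgebras of codimension one is classical \cite{Gorin}. The appearance of a difference of two lattice homomorphisms parallels the set-betweenness theorem of Gul and Pesendorfer \cite{GP} and a theorem of Kutateladze \cite{Kut}, which assume continuity and order boundedness respectively.

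Two restrictions invite further work. Without (ARCH) one could treat zero likelihoods and games with a bounded number of lies. And we have not classified the relations on three or more hypotheses whose premisses cannot mention the hypotheses.

\section*{Appendix}

\subsection*{From rules to comparisons}
We use the main theorem of \cite{GS} in the following form. Let each finite multiset $\Delta$ over some set carry a total preorder $\le_\Delta$ on $\Hy$. Suppose that:
\begin{enumerate}
\item[(i)] $H\le_\Delta H'$ and $H\le_\Gamma H'$ imply $H\le_{\Delta,\Gamma}H'$, strictly if one premiss is strict;
\item[(ii)] if $H<_\Gamma H'$, then for each $\Delta$ there is $k$ with $H<_{\Delta,k\Gamma}H'$;
\item[(iii)] every linear order of $\Hy$ is of the form $\le_\Delta$.
\end{enumerate}
Then there is an additive $r$ such that $H\le_\Delta H'$ if and only if $r_\Delta(H)\le r_\Delta(H')$, and its differences are unique up to a common positive factor.

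\begin{lemma}\label{lem:context}
Let $r$ be faithful, and let $\Gamma_0,\Gamma_1,\Gamma_2$ be multisets such that $\Phi_{ij}(\Gamma_0)>\max\{\Phi_{ij}(\Gamma_1),\Phi_{ij}(\Gamma_2)\}$. Then for some $\Delta$ we have $\Delta,\Gamma_1\nm H_i$ and $\Delta,\Gamma_2\nm H_i$, but $\Delta,\Gamma_0\nnm H_i$.
\end{lemma}
\begin{proof}
The values of $\Phi_{ij}$ on multisets form a submonoid of $\R$ with elements of both signs. If two elements of opposite signs are incommensurable, it is dense. Otherwise it is a group. Either way there is $\Delta$ with $\Phi_{ij}(\Delta,\Gamma_0)\ge0$ and $\Phi_{ij}(\Delta,\Gamma_1),\Phi_{ij}(\Delta,\Gamma_2)<0$. Adding many copies of $H_i\lor H_j$ eliminates the other hypotheses and leaves $\Phi_{ij}$ unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:add}]
Let $r$ be as stated. If two functions have a common minimiser, the minimisers of their sum are their common minimisers. This gives (POOL) and, with faithfulness, (RMO). The other rules are immediate.

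Conversely, assume System RC and put $K(\Delta)=\{H:\Delta\nnm\neg H\}$. By (CON), (AND) and (RWE), this set is non-empty, and $\Delta\nm\f$ if and only if all its members entail $\f$. By (ARCH), if $K(H,k\Gamma)=\{H\}$ for all $k$, then $H\in K(\Gamma)$. We use this twice. If $H\models\f$, then (REF) and (RMO) give $K(H,k\f)=\{H\}$. With (REF) it follows that $K(\f)=\{H:H\models\f\}$. If $H\in K(\Delta)\cap K(\Gamma)$, then (POOL) gives $K(H,k\Delta,k\Gamma)=\{H\}$, so $H\in K(\Delta,\Gamma)$. With (POOL) again,
\begin{equation}\label{eq:pool}
K(\Delta,\Gamma)=K(\Delta)\cap K(\Gamma)\quad\text{whenever the right side is non-empty.}
\end{equation}

For non-empty $X\subseteq\Hy$ let $\f_X=\bigvee X$. By (ARCH) and \eqref{eq:pool}, for large $k$ the set $K(\Delta,k\f_X)$ is a fixed subset $K_X(\Delta)$ of $X$. If $Y\subseteq X$ meets $K_X(\Delta)$, computing $K(\Delta,k\f_X,k\f_Y)$ in two ways gives $K_Y(\Delta)=K_X(\Delta)\cap Y$. This is Arrow's choice axiom \cite{Arrow}. So the relation $H\le_\Delta H'$ defined by $H\in K_{\{H,H'\}}(\Delta)$ is a total preorder, whose set of least elements is $K_\Hy(\Delta)=K(\Delta)$.

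Conditions (i) and (ii) follow from \eqref{eq:pool} and (ARCH), applied after adding many copies of $H\lor H'$. The premiss $\neg H$ puts $H$ strictly last and ties the others. So adding enough copies of it moves $H$ to the end of any ranking and preserves the rest, which gives (iii). We obtain a faithful $r$ generating $\nm$. By Lemma \ref{lem:context}, used for both $\Phi_{ij}$ and $\Phi_{ji}$, the rules (RUN), (EXC) and (CASE) give the three properties of a comparison.
\end{proof}

\subsection*{From reports to rational functions}
Take a variable $x_w$ for each $w\in W$. A sequence $w=(w_1,\dots,w_k)$ has monomial $x^w=x_{w_1}\cdots x_{w_k}$, and a report has polynomial $f_A=\sum_{w\in A}x^w$. A \emph{form} is a non-zero homogeneous polynomial with non-negative real coefficients. Let $\Phi$ be a comparison.

\begin{lemma}\label{lem:poly}
There is a function on forms with integer coefficients, also written $\Phi$, such that $\Phi(A)=\Phi(f_A)$ and
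\begin{equation}\label{eq:laws}
\Phi(fg)=\Phi(f)+\Phi(g),\qquad \Phi(f+g)\text{ lies between }\Phi(f)\text{ and }\Phi(g),
\end{equation}
the latter for forms of equal degree.
\end{lemma}
\begin{proof}
Fix distinct $a,b\in W$. Let the \emph{tag} $c_j\in W^N$ have $b$ in place $j$ and $a$ elsewhere. For a list $\mathbf A=(A_1,\dots,A_N)$ of subsets of $W^k$, not all empty, put
\[\Theta(\mathbf A)=\Phi\Bigl(\bigcup_jA_j\times\{c_j\}\Bigr)-\Phi(\{c_1\}).\]
Then $\Theta(A)=\Phi(A)$, and $\Theta$ is unchanged by reordering the list or appending an empty set. By betweenness, if two lists of equal length are entrywise disjoint and have the same value, then so does their entrywise union. In particular, concatenating lists of the same value preserves that value.

Let $A,B$ be disjoint reports and $\mathbf C$ a list. Then $(\mathbf C,\mathbf C,A\cup B,A\cup B)$ is the entrywise disjoint union of $(\mathbf C,\emptyset,\dots,\emptyset,A,B)$ and $(\emptyset,\dots,\emptyset,\mathbf C,B,A)$. Hence $\Theta(\mathbf C,A\cup B)=\Theta(\mathbf C,A,B)$. Splitting entries into singletons, we see that $\Theta$ depends only on how many entries contain each sequence. The list of all $k!$ reports $\pi A$ has value $\Phi(A)$, and its multiplicities are determined by $f_A$. So $\Phi(A)$ depends only on $f_A$.

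For an integer form $f$ there is a monomial $m$ of positive degree such that $fm$ is the polynomial of a report: write $f$ as a sum of monomials and give each its own tag. Put $\Phi(f)=\Phi(fm)-\Phi(m)$. If $m'$ also serves, then $\Phi(fm)+\Phi(m')=\Phi(fmm')=\Phi(fm')+\Phi(m)$, so this is well defined. Products of reports give the first law. A report with polynomial $(f+g)m$ splits into reports with polynomials $fm$ and $gm$, which gives the second.
\end{proof}

\begin{lemma}\label{lem:cont}
The function $\Phi$ extends to all forms so that \eqref{eq:laws} holds, $\Phi$ is continuous on the forms with any given set of monomials, and, for $f,g$ of equal degree and $0<t<t'$,
\begin{equation}\label{eq:concave}
|\Phi(f+tg)-\Phi(f)|\ \ge\ (t/t')\,|\Phi(f+t'g)-\Phi(f)|.
\end{equation}
\end{lemma}
\begin{proof}
Betweenness gives $\Phi(kf)=\Phi(f)$, so $\Phi$ extends to rational coefficients. Take rational $f,g$ of equal degree. Replacing $\Phi$ by $-\Phi$ if necessary, assume $\xi=\Phi(g)-\Phi(f)\ge0$. On the rationals $t\ge0$, the function $h(t)=\Phi(f+tg)-\Phi(f)$ is non-decreasing, with values in $[0,\xi]$. For $s\ne t$ consider
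\[\Bigl(f+\frac{s+t}2g\Bigr)^2=(f+sg)(f+tg)+\Bigl(\frac{s-t}2\Bigr)^2g^2.\]
The value of $\Phi$ at the second summand is at least its value at the first. Hence $2h(\frac{s+t}2)\ge h(s)+h(t)$, and $h$ is concave on the non-negative rationals. Since $h(0)=0$, we obtain \eqref{eq:concave}, and also
\[0\le h(t')-h(t)\le\xi(1-t/t')\le\xi\log(t'/t).\]
Apply this with $g$ a monomial. On forms with a given set of monomials, $\Phi$ is Lipschitz in the logarithm of each coefficient, with constant at most the oscillation of $\Phi$ over those monomials. So it extends continuously to positive real coefficients, and \eqref{eq:laws} and \eqref{eq:concave} pass to the limit.
\end{proof}

Let $F$ be the set of quotients of forms of equal degree. It is a multiplicative group, closed under addition and containing the positive reals. Put $\Phi(f/g)=\Phi(f)-\Phi(g)$. Then \eqref{eq:laws} and \eqref{eq:concave} hold on $F$, and $\Phi(u+tv)$ is continuous in $t>0$. For rational functions, write $x<y$ if $y-x\in F$. Define
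\[U=\{x:1/c<x<c\text{ for some real }c>1\},\quad R=\{x:-c<x<c\text{ for some real }c\}.\]
Then $U$ is a subgroup of $F$ closed under addition, and $R=U-U$ is a real algebra. If $u\in U$ and $b\in R$, then $u+tb\in U$ for small $|t|$.

A \emph{character} is a unital algebra homomorphism $p\colon R\to\R$. A \emph{derivation at $p$} is a linear map $D\colon R\to\R$ with $D(ab)=p(a)D(b)+D(a)p(b)$. Every unital $\R$-algebra homomorphism $p\colon R\to\mathbb C$ is positive on $U$, and hence real-valued. Indeed, otherwise some power $v$ of an element of $U$ has $\operatorname{Re}p(v)\le0$. Then $v^2-2\operatorname{Re}p(v)\,v+|p(v)|^2$ lies in $U$, so is invertible in $R$, and yet is sent to $0$.

\subsection*{Comparisons which do not vanish on $U$}

\begin{lemma}\label{lem:two}
\begin{enumerate}
\item If $u,v\in U$ and $\Phi(u)\ne\Phi(v)$, then the values of $\Phi(u+tv)$ for $t>0$ are exactly the numbers strictly between $\Phi(u)$ and $\Phi(v)$.
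\item If $\Phi|_U\ne0$, then some linear functional $L$ on $R$ has the sign of $\Phi$ throughout $U$. Moreover, either $\Phi|_U=\beta^{-1}\log(p/q)$ for distinct characters $p,q$ and a real $\beta\ne0$, or $\Phi|_U=D/p$ for a non-zero derivation $D$ at a character $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Writing $u+tv=(u-\varepsilon v)+(t+\varepsilon)v$ shows that $\Phi(u+tv)\to\Phi(u)$ as $t\to0$. Symmetrically it tends to $\Phi(v)$ as $t\to\infty$. So all intermediate values occur. If it equalled $\Phi(u)$ at some $t>0$, then by \eqref{eq:concave} it would do so at all larger $t$, contradicting the second limit. The same applies to $\Phi(v)$.

(2) The set $Z=\{u\in U:\Phi(u)=0\}$ contains the positive reals and is closed under sums and products. So $N=Z-Z$ is a unital subalgebra of $R$. Fix $e\in U$ with $\Phi(e)>0$. By (1), $\Phi(e+z)>0$ for $z\in Z$, so $e\notin N$. Let $u\in U$. If $\Phi(u)<0$, then $u+te\in Z$ for some $t>0$. This applies to $1/e$. If $\Phi(u)>0$, then $u+t/e\in Z$ for some $t>0$. Therefore $R=N\oplus\R e$, and the coefficient $L$ of $e$ has the sign of $\Phi$ on $U$.

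The ideal $I=\{b:bR\subseteq N\}$ is defined by the two equations $L(b)=L(be)=0$, and $I\subsetneq N\subsetneq R$. So $R/I$ is a two-dimensional real algebra, on which $L$ induces a non-zero functional vanishing at $1$. It is not $\mathbb C$, by the observation before the lemma. If it is $\R\times\R$, then $L$ is a multiple of $p-q$ for two characters. If it is $\R[\epsilon]/(\epsilon^2)$, then $L$ is a derivation at a character $p$. So $\Phi|_U$ has the sign of $\pm\log(p/q)$ or of $L/p$. These are homomorphisms from $U$ to $\R$, and two such homomorphisms with the same sign everywhere are proportional.
\end{proof}

We transfer normality orderings, distributions and costs from sequences to their monomials.

\begin{lemma}\label{lem:formula}
To each character $p$ one can attach a normality ordering and a strictly positive distribution $P$ with the following properties. Suppose that $\Phi|_U\neq0$ is $\beta^{-1}\log(p/q)$, or is $D/p$, in which case put $\beta=0$. Then:
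\begin{enumerate}
\item $\Phi(A)$ is the right side of \eqref{eq:model} for the cost $\kappa(w)=\Phi(x_w)$;
\item if the most normal monomials of $f$ and $g$ are tied, then any comparison which agrees with $\Phi$ on $U$ agrees with it at $f/g$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $d\in R\cap F$ and $t>0$ we have $d+t\in U$, so $p(d)\ge0$. Let $O$ be the ring of fractions $b/d$ with $b\in R$, $d\in R\cap F$ and $p(d)>0$. Then $p$ extends to $O$ and is non-negative on $O\cap F$. The set $V=\{x\in O\cap F:p(x)>0\}$ is the group of those $x\in F$ for which both $x$ and $1/x$ lie in $O$. For any $x\in F$, the elements $1/(1+x)$ and $x/(1+x)$ of $R\cap F$ have sum $1$, so $x\in O$ or $1/x\in O$.

Hence ``$m\preceq m'$ if $m'/m\in O$'' defines a normality ordering. Tied monomials have $m'/m\in V$, while $m\prec m'$ gives $p(m'/m)=0$. The restriction of $p$ to quotients of tied monomials extends to a homomorphism from all Laurent monomials to the divisible group $\R_{>0}$. So it is evaluation at a positive point, which we rescale to a distribution $P$.

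Now let $d\in R\cap F$. The value $\Phi(d+t)$ lies between $0$ and $\Phi(d)$, and equals
\[\beta^{-1}\log\frac{p(d)+t}{q(d)+t}\qquad\text{or}\qquad\frac{D(d)}{p(d)+t}.\]
Let $t\to0$. In the first case $p(d)=0$ if and only if $q(d)=0$. In the second, $p(d)=0$ implies $D(d)=0$. So $q$, respectively $D$, extends to $O$ and vanishes at every $x\in O\cap F$ with $p(x)=0$. The expression for $\Phi|_U$ therefore defines a homomorphism $\Phi'\colon V\to\R$.

We claim that $\Phi=\Phi'$ on $V$. Suppose first that $x\in V$ and $\Phi(x)=0$. Then $\Phi(1+tx)=0$ for all $t>0$. As $(1+tx)/(1+x)\in U$, it follows that $\Phi'(1+tx)$ is constant in $t$. Its limits at $0$ and $\infty$ are $0$ and $\Phi'(x)$, so $\Phi'(x)=0$. In general, $\Phi(U)$ is a group containing an interval, by Lemma \ref{lem:two}(1), so there is $u\in U$ with $\Phi(xu)=0$. Then $\Phi'(x)=-\Phi(u)=\Phi(x)$, as claimed.

If $m$ is a most normal monomial of $f$, then $f/m\in V$. This gives (2). For (1), take $f=f_A$, so that $\Phi(A)=\kappa(m)+\Phi'(f_A/m)$. For $w\in A\setminus A^*$, the term $x^w/m$ is annihilated by $p$ and by $q$ or $D$. For $w\in A^*$ we have $p(x^w/m)=P(w)/P(m)$, and the claim gives
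\[q(x^w/m)=\frac{P(w)}{P(m)}e^{-\beta(\kappa(w)-\kappa(m))}\quad\text{or}\quad D(x^w/m)=\frac{P(w)}{P(m)}\bigl(\kappa(w)-\kappa(m)\bigr).\]
Summing over $A^*$ and substituting yields \eqref{eq:model}.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $p_1,\dots,p_s$ be distinct characters, $D_l$ a derivation at $p_l$, and $c_l\in\R$. If $\sum_l(c_l\log p_l+D_l/p_l)$ vanishes on $U$, then all $c_l$ and $D_l$ are zero.
\end{lemma}
\begin{proof}
Choose $b\in R$ with $p_1(b)=1$ and $p_l(b)=0$ for $l>1$. Replacing $b$ by $3b^2-2b^3$, we may assume that every $D_l(b)=0$. For $a\in R$ and small $t$, evaluation at $1+tab$ gives
\[c_1\log(1+tp_1(a))+tD_1(a)/(1+tp_1(a))=0.\]
Taking $a=1$ gives $c_1=0$, and then $D_1=0$. The other indices are symmetric.
\end{proof}

\subsection*{The classification}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Propositions \ref{prop:add} and \ref{prop:sound}, it suffices to prove the last sentence. Let $y_l=f_{\neg H_l}/f_W\in F$. For $i\ne j$, faithfulness gives
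\begin{equation}\label{eq:y}
\Phi_{ij}(y_i)>0>\Phi_{ij}(y_j),\qquad \Phi_{ij}(y_l)=0\quad(l\ne i,j).
\end{equation}

\emph{Case 1: some $\Phi_{ij}|_U\ne0$.} We first show that, for any such pair and any $l\ne i,j$, the restriction $\Phi_{lj}|_U$ is not a multiple of $\Phi_{ij}|_U$. Apply Lemmas \ref{lem:two} and \ref{lem:formula} to $\Phi_{ij}$. Since $\Phi_{ij}(y_i)\ne0$, we have $(\neg H_i)^*\ne W^*$. So $W^*$ meets $H_i$, and hence meets $\neg H_l$. Thus Lemma \ref{lem:formula}(2) applies to $y_l$. Suppose that $\Phi_{lj}=\lambda\Phi_{ij}$ on $U$. If $\lambda\ne0$, the comparison $\Phi_{lj}/\lambda$ agrees with $\Phi_{ij}$ on $U$. If $\lambda=0$, the comparison $\Phi_{il}$ does. Either way we have agreement at $y_l$, contradicting \eqref{eq:y}.

After renumbering, it follows that the functions $\Psi_j=\Phi_{j1}|_U$, for $j\ge2$, are non-zero and pairwise non-proportional. By Lemma \ref{lem:two}, each of them, and each difference $\Psi_j-\Psi_l=\Phi_{jl}|_U$, is either a \emph{tangent} $D/p$ or an \emph{edge} $c(\log p-\log q)$, with $c>0$, head $p$ and tail $q$. By Lemma \ref{lem:indep} we may compare coefficients in these expressions.

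If one $\Psi_j$ is a tangent, then all are tangents at the same character $p$, since otherwise some difference would be neither a tangent nor an edge. Suppose instead that all are edges. Any two of them involve at least three characters, and their difference involves only two. So they have the same $c$, and they share their head or their tail but not both. If two share a head, a third with a different head would share its tail with both, which is impossible. The same holds with heads and tails exchanged. So all share a head or all share a tail. That is, $\Psi_j=\beta^{-1}\log(p/q_j)$, with $p$ and $\beta=\pm1/c$ independent of $j$.

In both situations Lemma \ref{lem:formula}(1) represents every $\Phi_{j1}$ with the same $\preceq$, $P$ and $\beta$. Taking $\kappa_j(w)=\Phi_{j1}(x_w)$, so that $\kappa_1=0$, gives the model.

\emph{Case 2: every $\Phi_{ij}$ vanishes on $U$.} Order $G=F/U$ by letting $[x]\le[y]$ if $x<cy$ for some real $c>0$. This is an abelian lattice-ordered group with $[x]\vee[y]=[x+y]$. We write it additively, put $a^+=a\vee0$ and $a^-=(-a)^+$, and call $a,b$ \emph{disjoint} if $a\wedge b=0$. Each $\Phi=\Phi_{ij}$ is a homomorphism on $G$, and $\Phi(a\vee b)$ lies between $\Phi(a)$ and $\Phi(b)$. Disjoint elements have $a\vee b=a+b$, so
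\begin{equation}\label{eq:disj}
\Phi(a)\Phi(b)\le0\quad\text{if $a$ and $b$ are disjoint.}
\end{equation}
The elements $u_i=-[y_i]$ are pairwise disjoint, since $y_i+y_j\in U$. By \eqref{eq:y}, $\Phi_{ji}(u_i)>0>\Phi_{ji}(u_j)$.

Let $E_i$ be the set of $a$ with $0\le a\le ku_i$ for some integer $k$. Its members are disjoint from every $u_j$ with $j\ne i$. So by \eqref{eq:disj}, $\Phi_{ji}\ge0$ on $E_i$, and $\Phi_{jl}=0$ on $E_i$ for $j,l\ne i$. Thus on $E_i$ the function $\Phi_{ji}$ is monotone and independent of $j\ne i$. By monotonicity and betweenness it preserves $\vee$, and hence also $\wedge$, since $a\vee b+a\wedge b=a+b$. For $a\ge0$ define
\[\lambda_i(a)=\sup_k\Phi_{ji}(a\wedge ku_i)\in[0,\infty].\]
This map preserves $0$, $\vee$ and $\wedge$. It is additive because
\[(a+b)\wedge ku_i\le(a\wedge ku_i)+(b\wedge ku_i)\le(a+b)\wedge2ku_i.\]

We claim that
\begin{equation}\label{eq:lambda}
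\lambda_i(a)=\lambda_j(a)+\Phi_{ji}(a)\qquad(a\ge0).
\end{equation}
First, $\Phi_{ji}(a)\le\lambda_i(a)$. To see this, assume $\lambda_i(a)<\infty$, choose $k$ with $k\Phi_{ji}(u_i)>\lambda_i(a)$, and put $c=a\wedge ku_i$. Then $a-c$ and $ku_i-c$ are disjoint and $\Phi_{ji}(ku_i-c)>0$. So \eqref{eq:disj} gives $\Phi_{ji}(a)\le\Phi_{ji}(c)\le\lambda_i(a)$. Applying this inequality to $a-(a\wedge ku_j)$ gives
\[\Phi_{ji}(a)+\Phi_{ij}(a\wedge ku_j)\le\lambda_i(a).\]
The supremum over $k$ is one half of \eqref{eq:lambda}, and exchanging $i$ and $j$ gives the other.

By \eqref{eq:lambda}, finiteness of $\lambda_i(a)$ does not depend on $i$. Let $m\preceq m'$ if $\lambda_i([m'/m]^+)<\infty$. This is transitive, since $(a+b)^+\le a^++b^+$. It is total, since $\min\{\lambda_i(a^+),\lambda_i(a^-)\}=0$. So it is a normality ordering. On quotients of tied monomials, $\ell_i(x)=\lambda_i([x]^+)-\lambda_i([x]^-)$ is a real-valued homomorphism. Extend $-\ell_1$ to a homomorphism $\kappa_1$ on all Laurent monomials, and put $\kappa_i=\kappa_1+\Phi_{i1}$ there. By \eqref{eq:lambda}, $\kappa_i$ extends $-\ell_i$.

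Let $m$ be the monomial of an element of $A^*$. Then $[f_A/m]=\bigvee_{w\in A}[x^w/m]^+$. For $w\notin A^*$ we have $\lambda_i([x^w/m]^-)=\infty$, and so $\lambda_i([x^w/m]^+)=0$. For $w\in A^*$ we have $\lambda_i([x^w/m]^+)=\max\{0,\kappa_i(m)-\kappa_i(w)\}$. Hence
\[\lambda_i([f_A/m])=\kappa_i(m)-\min_{A^*}\kappa_i.\]
Using \eqref{eq:lambda} once more,
\[\Phi_{i1}(A)=\Phi_{i1}(m)+\lambda_1([f_A/m])-\lambda_i([f_A/m])=\min_{A^*}\kappa_i-\min_{A^*}\kappa_1.\]
These are the differences of a model with $\beta=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pair}]
If $\Phi|_U\ne0$, use Lemmas \ref{lem:two} and \ref{lem:formula}. Otherwise pass to $G$. If there are disjoint $u_1,u_2$ with $\Phi(u_1)>0>\Phi(u_2)$, then Case 2 applies to them, with $\Phi_{21}=\Phi$. If there are none, then \eqref{eq:disj} always holds with equality. For $a\ge0$ put $\lambda(a)=0$ if $\Phi$ vanishes on the interval $[0,a]$, and $\lambda(a)=\infty$ otherwise. By the Riesz decomposition property $\lambda$ is additive, and it vanishes at one of any two disjoint elements. So it defines a normality ordering as in Case 2. For $w\in A^*$ we get $\lambda([f_A/x^w])=0$, whence $\Phi(A)=\Phi(x^w)$. Take $\beta=\infty$, $\kappa_1=0$ and $\kappa_2(w)=\Phi(x_w)$.
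\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:or}]
If $\beta=\infty$, then $r_{A\cup B}$ is $r_A$, $r_B$, or their pointwise minimum. So a minimiser of $r_{\Delta,A\cup B}$ minimises $r_{\Delta,A}$ or $r_{\Delta,B}$, which gives (OR) and (XOR). For the converses, it suffices to exclude Case 1 in the proof of Theorem \ref{thm:main}.

Assume (OR). By Lemma \ref{lem:context}, each $\Phi=\Phi_{ij}$ satisfies betweenness for overlapping reports too. A report with polynomial $(f+2g)m$ is the union of two reports with polynomial $(f+g)m$. So $\Phi(f+2g)=\Phi(f+g)$ for integer forms, and by Lemma \ref{lem:cont} for all forms. If $u,v\in U$ and $\Phi(u)\neq\Phi(v)$, however, two applications of Lemma \ref{lem:two}(1) give $\Phi(u+2v)\ne\Phi(u+v)$. Hence $\Phi$ vanishes on $U$.

Now suppose that $n\ge3$ and Case 1 holds. We refute (XOR). Let $L_2,L_3$ be the functionals given by Lemma \ref{lem:two} for $\Phi_{21},\Phi_{31}$. They vanish at $1$, and they are linearly independent because $\Psi_2$ and $\Psi_3$ are not proportional. Choose $b,b'\in R$ at which $(L_2,L_3)$ takes the values $(-1,2)$ and $(2,-1)$. For small $\varepsilon>0$, the elements $u=1+\varepsilon b$ and $v=1+\varepsilon b'$ satisfy
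\[\Phi_{21}(u)<0,\qquad\Phi_{31}(v)<0,\qquad\Phi_{21}(u+v)>0,\qquad\Phi_{31}(u+v)>0.\]
By Lemma \ref{lem:cont}, these inequalities persist when the coefficients are moved to nearby rationals. Clearing denominators and multiplying by a monomial, we may assume that $u=f_A/f_C$ and $v=f_B/f_C$ for reports $A,B,C$ with $A\cap B=\emptyset$.

Write $\Phi=(\Phi_{21},\Phi_{31})$. By \eqref{eq:y}, the vectors $\Phi(\neg H_l)$ for $l=1,2,3$ are positive multiples of $(-1,-1)$, $(1,0)$ and $(0,1)$. So $\Phi(C)+\sum_l\alpha_l\Phi(\neg H_l)=0$ for some $\alpha_l\ge0$. By Dirichlet's approximation theorem there are integers $k\ge1$ and $k_l\ge0$ with all $|k\alpha_l-k_l|$ as small as we like. Let $\Delta$ consist of $k-1$ copies of $C$, $k_l$ copies of each $\neg H_l$, and enough copies of $H_1\lor H_2\lor H_3$ to eliminate the other hypotheses. Then $\Phi(\Delta)$ is as close to $-\Phi(C)$ as we like. Therefore $\Delta,A\nm\neg H_1$ and $\Delta,B\nm\neg H_1$, while $\Delta,A\cup B\nm H_1$.
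\end{proof}

\end{document}
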